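\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\uh}{\widehat u}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Boundary Pollution in PIKS:\\ Sharp Sobolev Exponents for Physics-Informed Kernel Methods}
\author{Claude}
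\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed kernel methods (PIKS) learn a target $u^*$ together with its image $\cD u^*$ under a differential operator, provided the kernel's native space is dense in a Sobolev space containing $u^*$. We ask whether the estimator converges in that Sobolev space. We answer for second-order elliptic operators on smooth domains and Mat\'ern kernels with native space $H^\tau$. For $0\le t\le2$, PIKS converges in $H^t(\Omega)$ for every $H^2$ target with bounded data if and only if $t<t_*$. Here $t_*=1+\frac{3}{2(\tau-2)}$ when values are observed on the boundary, and $t_*=\frac12+\frac{2}{\tau-2}$ when they are observed in the domain. Above $t_*$, the estimator diverges for a generic $C^2$ target. Thus PIKS always converges in energy as a PDE solver, beyond the known exponent $1/2$, while as a regression method it can diverge in energy. We also find the exact rate of optimally tuned PIKS on Sobolev balls. In an explicit range of parameters, adding correct and noiseless physics data makes it polynomially slower than kernel ridge regression on the values alone.
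\end{abstract}

\noindent\textbf{Keywords:} physics-informed machine learning, kernel methods, misspecification, boundary effects, Sobolev norms

\section{Introduction}

A physics-informed estimator is often wanted for its derivatives. Energies, stresses and fluxes depend on the gradient of the solution up to the boundary of the domain. The usual training loss controls much less: it measures the values, and the single combination of derivatives $\cD u$, in $L^2$.

\citet{piks} proved that the kernel estimator PIKS drives both of these errors to zero, even when the target lies outside the reproducing kernel Hilbert space (RKHS) $\cH$. Their main hypothesis is that $\cH$ is dense in the space $\mathcal F$ of targets, which is $H^2(\Omega)$ for a second-order operator. For elliptic operators they deduce $H^2$ convergence on compact subsets of $\Omega$. Up to the boundary, they obtain $H^{1/2}$ convergence from boundary values and $L^2$ convergence from interior values. Since $\cH$ approximates the target in $\mathcal F$, it is natural to ask: \emph{does PIKS converge in $\mathcal F$, and if not, how much regularity does it lose?}

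For kernel ridge regression (KRR) with a Mat\'ern kernel nothing is lost, however smooth the kernel is. We show that PIKS behaves differently. Its regularizer converts unresolved features of $\cD u^*$ near the boundary into spurious solutions of $\cD v=0$, which the physics loss cannot see. We call this effect \emph{boundary pollution} and compute its size. Sections~\ref{sec:setting} and~\ref{sec:piks} describe the problem and the estimator, Section~\ref{sec:theory} states the results, and the appendices contain the proofs. Our contributions are the following.
\begin{enumerate}
\item We determine all $t\in[0,2]$ for which PIKS is universally consistent in $H^t(\Omega)$, for both sampling schemes and including the critical exponent (Theorem~\ref{thm:main}).
\item We show that the answer depends on the inner product of $\cH$. For another kernel with the same RKHS, the exponent $1/2$ cannot be improved (Proposition~\ref{prop:equiv}).
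\item We find the exact order of the bias on Sobolev balls and the exact rate under the best regularization. This tells when physics data help and when they hurt (Theorems~\ref{thm:bias} and~\ref{thm:rate}).
\end{enumerate}

\section{Learning with an elliptic constraint}\label{sec:setting}

Let $\Omega\subset\RR^d$ have boundary $\Gamma$, and let $u^*\in H^2(\Omega)$. We observe the first $n$ and $m$ terms of two independent i.i.d.\ sequences
\[
y_i=u^*(x_i)+\xi_i,\quad x_i\sim\rho_X,\qquad\qquad w_j=\cD u^*(z_j)+\xi'_j,\quad z_j\sim\rho_Z.
\]
The noises are centered and independent of the inputs, and may be zero. The law $\rho_Z$ is uniform on $\Omega$. For $\rho_X$ we consider two schemes, labelled by a number $\iota$:
\begin{itemize}
\item \emph{boundary sampling}: $\rho_X$ is uniform on $\Gamma$, and $\iota=1/2$;
\item \emph{in-domain sampling}: $\rho_X$ is uniform on $\Omega$, and $\iota=0$.
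\end{itemize}
In both cases the population loss controls the error in $H^\iota(\Omega)$.

\subsection{Related settings}

\paragraph{Residual minimization.} With an $L^2$ boundary penalty, the loss controls the $H^{1/2}$ error and no stronger Sobolev norm \citep{mz}. Stronger guarantees for neural networks are obtained by changing the method, through fractional boundary norms \citep{bonito} or exact boundary conditions \citep{tepakbong}. The obstruction in these works concerns arbitrary functions with small loss. It does not decide what the minimizer of a regularized loss does.

\paragraph{Meshless and least-squares methods.} Boundary weights that depend on the resolution go back to \citet{bs}. \citet{cls} prove $H^2$ convergence of constrained and weighted least-squares kernel collocation for solutions in the native space. We study fixed weights and targets outside the native space.

\paragraph{Misspecified kernel methods.} Interpolation at quasi-uniform points \citep{nww} and KRR \citep{fs} keep optimal Sobolev rates when the kernel is smoother than the target. Our results show that this robustness does not carry over to PIKS. \citet{hou} show, for the pointwise bias of KRR, that kernels with equivalent norms can behave differently. Proposition~\ref{prop:equiv} is in the same spirit.

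\paragraph{The benefit of physics.} \citet{dbbb}, \citet{fast} and \citet{doumeche} prove that differential information accelerates learning. They assume that the target lies in the RKHS, and they tune the weight of the physics term. For elliptic equations, \citet{doumeche} shows that exact physics gives the rate of dimension $d-1$. \citet{fisher} find regimes of a high-dimensional random feature model in which gradient data hurt prediction. Our negative result holds in fixed dimension and is caused by the boundary.

\paragraph{Boundary effects.} Boundary layers are known to limit the accuracy of splines \citep{rice,johnson}. The half-derivative shift in Lemma~\ref{lem:shift} is a form of the Vishik--Eskin regularity theory \citep[see][]{grubb}. Our proof of it borrows ideas from \citet{kato} and \citet{savare}. The new step is to determine, from above and from below, how this shift couples the two losses.

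\section{The PIKS estimator and its two resolutions}\label{sec:piks}

Following \citet{piks}, define
\[
\uh_\lambda=\argmin_{u\in\cH}\ \frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\frac1m\sum_{j=1}^m(\cD u(z_j)-w_j)^2+\lambda\|u\|_\cH^2 .
\]
Its population version is
\[
R_\lambda u^*=\argmin_{u\in\cH}\ \|u-u^*\|^2_{L^2(\rho_X)}+\|\cD(u-u^*)\|^2_{L^2(\rho_Z)}+\lambda\|u\|_\cH^2 .
\]
When $\cH=H^\tau(\Omega)$, the single parameter $\lambda<1$ defines two lengths:
\begin{equation}\label{eq:scales}
\ell=\lambda^{\frac1{2(\tau-\iota)}},\qquad \eps=\lambda^{\frac1{2(\tau-2)}}=\ell^{\,\theta},\qquad \theta=\frac{\tau-\iota}{\tau-2},\qquad \kappa=\Big(\frac{\eps}{\ell}\Big)^{1/2}.
\end{equation}
The source $\cD u^*$ is resolved down to the length $\eps$. Solutions of $\cD v=0$ are seen only by the value loss, and are resolved down to the larger length $\ell$.

The following picture guides the proofs. A source of unit amplitude in a boundary layer of width $\eps$ has $L^2$ norm $\eps^{1/2}$. In $\cH$, such a layer can have correlation $\kappa$ with a solution of $\cD v=0$ of wavelength $\ell$. The regularizer therefore adds a multiple of $v$ whose $H^\iota$ norm is $\kappa\eps^{1/2}$. Its $H^t$ norm is $\ell^{\iota-t}\kappa\eps^{1/2}$, which need not tend to zero.

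\section{Theoretical analysis}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Elliptic problem]\label{ass:pde}
The domain $\Omega$ is bounded and smooth, and $d\ge2$. The operator $\cD=-\operatorname{div}(\mathbf A\nabla\,\cdot\,)+\mathbf b\cdot\nabla+\mathbf c$ has real coefficients in $C^\infty(\overline\Omega)$, with $\mathbf A$ symmetric and positive definite on $\overline\Omega$. Zero is not a Dirichlet eigenvalue of $\cD$.
\end{assumption}

\begin{assumption}[Mat\'ern kernel]\label{ass:kernel}
The kernel is the restriction to $\overline\Omega$ of a fixed Mat\'ern kernel of order $\nu>2$. We set $\tau=\nu+d/2$, so that $\cH=H^\tau(\Omega)$ and $\tau>3$.
\end{assumption}

\begin{assumption}[Bounded data]\label{ass:data}
The noises are bounded. The target is \emph{admissible}: $u^*\in H^2(\Omega)$, $u^*\in L^\infty(\rho_X)$ and $\cD u^*\in L^\infty(\Omega)$.
\end{assumption}

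Rescaling $\cD$ shows that any fixed positive weights on the two losses are covered. Under these assumptions, the consistency theorem of \citet{piks} applies to every sequence with
\begin{equation}\label{eq:lambda}
\lambda_{n,m}\to0,\qquad \frac{\log N}{\lambda_{n,m}^3N}\to0,\qquad\text{as } N=\min(n,m)\to\infty .
\end{equation}

\subsection{Main result}

Define
\[
t_*=\iota-\frac12+\theta=
\begin{cases}
1+\dfrac{3}{2(\tau-2)}&\text{for boundary sampling,}\\[2ex]
\dfrac12+\dfrac{2}{\tau-2}&\text{for in-domain sampling.}
\end{cases}
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:pde}--\ref{ass:data}, fix any sequence satisfying \eqref{eq:lambda} and write $\uh=\uh_{\lambda_{n,m}}$.
\begin{enumerate}
\item[(i)] If $0\le t\le2$ and $t<t_*$, then $\|\uh-u^*\|_{H^t(\Omega)}\to0$ almost surely, for every admissible target.
\item[(ii)] If $t_*\le2$, there is an admissible target for which $\limsup\|\uh-u^*\|_{H^{t_*}(\Omega)}>0$ almost surely.
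\item[(iii)] If $t_*<2$, then for every $u^*$ in a residual subset of $C^2(\overline\Omega)$, almost surely, $\limsup\|\uh\|_{H^t(\Omega)}=\infty$ for all $t>t_*$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:proofs}. Some values of $t_*$ follow.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\tau$ & $7/2$ & $4$ & $5$ & $6$ & $\to\infty$\\
\midrule
boundary sampling & $2$ & $7/4$ & $3/2$ & $11/8$ & $1$\\
in-domain sampling & $11/6$ & $3/2$ & $7/6$ & $1$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
PIKS is universally consistent in $\mathcal F=H^2(\Omega)$ exactly when $\tau<7/2$ (boundary sampling) or $\tau<10/3$ (in-domain sampling). This never happens for $d\ge3$, nor for $\nu\ge5/2$.

\paragraph{In-domain sampling.} Here PIKS is universally consistent in $H^1(\Omega)$ if and only if $\tau<6$. By contrast, KRR with the same kernel, the same $\lambda$ and the values alone converges in $H^2(\Omega)$ for every $\tau$. Indeed, if $L_K$ is the integral operator of the kernel, then $H^2$ is the range of $L_K^{1/\tau}$ by interpolation. Hence $L_K(L_K+\lambda)^{-1}u^*\to u^*$ in $H^2$, and Lemma~\ref{lem:est} applies to KRR as well. Correct physics data can therefore destroy the convergence of the gradient.

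\subsection{Data on the boundary: the role of the kernel}

For boundary sampling we always have $t_*>1$. With any Mat\'ern kernel of order $\nu>2$, PIKS thus solves the Dirichlet problem in the energy norm, although its loss controls only $H^{1/2}$. Universality of the kernel is not enough for this gain.

\begin{prop}\label{prop:equiv}
Consider boundary sampling under Assumptions~\ref{ass:pde} and~\ref{ass:data}, and let $\tau>4+d/2$. There is a $C^4$ kernel on $\RR^d$ whose RKHS is $H^\tau(\RR^d)$, with an equivalent norm, for which the following holds. For any sequence satisfying \eqref{eq:lambda}, there is $u^*\in C^2(\overline\Omega)$ such that, almost surely, $\limsup\|\uh\|_{H^t(\Omega)}=\infty$ for all $t>1/2$.
\end{prop}

This kernel is $C_0^2$-universal. The exponent $1/2$ of \citet{piks} is therefore optimal over the class of kernels that they consider. The proof is in Appendix~\ref{app:proofs}.

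\subsection{Convergence rates}

For a target of smoothness $s\in[2,\tau-\frac12)$, define the \emph{effective smoothness}
\[
s_*=s-(2-\iota)\,\frac{\tau-\frac12-s}{\tau-2}\;<\;s .
\]

\begin{thm}\label{thm:bias}
Under Assumptions~\ref{ass:pde} and~\ref{ass:kernel}, let $2\le s<\tau-\frac12$ and $\iota\le t\le2$. As $\lambda\to0$,
\[
\sup_{\|u^*\|_{H^s}\le1}\|R_\lambda u^*-u^*\|_{H^t(\Omega)}\asymp\ell^{\,s_*-t}.
\]
\end{thm}

The bias of KRR is $O(\ell^{s-t})$. With in-domain sampling, PIKS thus loses almost two derivatives when the kernel is very smooth. In exchange, the physics reduces the variance to that of a problem in dimension $d-1$. The next result, proved in Appendix~\ref{app:rate}, weighs the two effects over all values of $\lambda$.

\begin{thm}\label{thm:rate}
Consider in-domain sampling under Assumptions~\ref{ass:pde}--\ref{ass:data}, with $\EE\xi_1^2>0$. Let $2+\frac d2<s<\tau-\frac12$ and $0\le t\le1$, and set
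\[
r_n=n^{-\frac{s_*-t}{2s_*+d-1}}.
\]
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for all large $n$, all $m\ge n$ and all $\lambda>0$,
\[
\sup_{\|u^*\|_{H^s}\le1}\PP\big(\|\uh_\lambda-u^*\|_{H^t(\Omega)}\ge c\,r_n\big)\ge c .
\]
\item[(ii)] Suppose that $\tau>\frac23(d+2t-1)$, which is automatic for $d\le11$. With $\lambda=n^{-2\tau/(2s_*+d-1)}$, we have $\|\uh_\lambda-u^*\|_{H^t(\Omega)}=O_\PP(r_n)$, uniformly over $m\ge n$ and $\|u^*\|_{H^s}\le1$.
\end{enumerate}
\end{thm}

On the same ball, KRR with the same kernel has $H^t$ error $O_\PP(n^{-(s-t)/(2s+d)})$ \citep{fs}. Comparing exponents, PIKS is polynomially slower than KRR, for every deterministic choice of $\lambda$, when
\begin{equation}\label{eq:hurts}
(s-s_*)(d+2t)>s-t .
\end{equation}
This holds even with noiseless physics data and arbitrarily large $m$. When the inequality is reversed and (ii) applies, PIKS has the faster rate. \citet{piks} asked when the two data sources influence each other, and \eqref{eq:hurts} gives the sign of that influence in this setting.

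\begin{ex}
Take $\cD=-\Delta$ on a ball. For the $H^1$ error with $d=2$ and $\nu=7/2$, the physics hurts when $3<s<23/7$ and helps when $23/7<s<4$. For the $L^2$ error with $d=3$ and $s=4$, it helps when $3<\nu<8$ and hurts when $\nu>8$.
\end{ex}

\section{Conclusions}

With a Mat\'ern kernel, the regularity that PIKS recovers up to the boundary is given by an explicit exponent. This exponent exceeds what the loss guarantees, and it decreases as the kernel becomes smoother. The cause is the mismatch between the lengths $\eps$ and $\ell$.

Our lower bounds are worst-case or generic statements for fixed weights. They do not apply when the value loss receives the weight $\eps^{-2(2-\iota)}$, which equalizes the two lengths as in \citet{bs}. The Gaussian kernel, domains with corners and non-elliptic operators remain open.

\appendix

\section{Notation and elliptic basics}

We write $\|\cdot\|_s$ and $|\cdot|_s$ for the norms of $H^s=H^s(\Omega)$ and $H^s(\Gamma)$. The inner products of $L^2(\rho_Z)$, $L^2(\rho_X)$ and $\cH$ are $\ip\cdot\cdot$, $\ip\cdot\cdot_X$ and $(\cdot,\cdot)$. We take $\|\cdot\|_0$ to be the norm of $L^2(\rho_Z)$ and $\|\cdot\|_\tau=\|\cdot\|_\cH$. The trace is $\gamma$, the outer normal is $\mathbf n$, and $Pg$ solves $\cD v=0$, $\gamma v=g$. A smooth compactly supported vector field $W$ on $\RR^d$ is \emph{inward} if $W\cdot\mathbf n\le0$ on $\Gamma$, and \emph{tangent} if $W\cdot\mathbf n=0$ on $\Gamma$. Its flow is $\Phi_r$.

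The classical facts (F1)--(F3) are stated in Appendix~\ref{app:useful}. Implicit constants never depend on $\lambda$, which is small until Appendix~\ref{app:rate}. We put $\sigma=\tau-2>1$. Since $1<\theta<3$, we have $\eps\ll\ell\ll\kappa\ll1$. Note also that
\begin{equation}\label{eq:exponents}
\ell^{\iota-t}\kappa\,\eps^{1/2}=\ell^{\,t_*-t},\qquad \ell^{\iota-t}\kappa\,\eps^{s-2}=\ell^{\,s_*-t}.
\end{equation}
Define
\[
\cE(f,g)=\ip fg_X+\ip{\cD f}{\cD g},\qquad a(f,g)=\cE(f,g)+\lambda(f,g),\qquad\|f\|_a^2=a(f,f).
\]
Then $a(R_\lambda u^*,f)=\cE(u^*,f)$ for all $f\in\cH$.

\paragraph{A splitting.} We fix a right inverse $G$ of $\cD$. For boundary sampling, $Gq$ solves $\cD p=q$, $\gamma p=0$. For in-domain sampling, $Gq=\cD^*\phi$, where $\phi\in H^2_0$ solves $\cD\cD^*\phi=q$. By (F1), $G:H^{s-2}\to H^s$ is bounded for $s\ge2$. Thus $\Pi=I-G\cD$ is a bounded projection of $H^s$ onto $\cN^s=\{v\in H^s:\cD v=0\}$, with kernel $\cZ^s=GH^{s-2}$. In both schemes, for $v\in\cN^2$ and $p\in\cZ^s$,
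\[
\ip vp_X=\cE(v,p)=0,\qquad\|v\|_X\asymp\|v\|_\iota,\qquad\|p\|_s\asymp\|\cD p\|_{s-2}.
\]
Interpolation now gives, for $f\in\cH$,
\begin{equation}\label{eq:energy}
\|\Pi f\|_s\lesssim\ell^{\iota-s}\|f\|_a\quad(\iota\le s\le\tau),\qquad
\|(I-\Pi)f\|_s\lesssim\eps^{2-s}\|f\|_a\quad(2\le s\le\tau).
\end{equation}
The $L^2(\Omega)$ adjoint $G^*$ is bounded from $L^2$ to $H^2$. For boundary sampling it solves the adjoint Dirichlet problem. For in-domain sampling, $G^*f$ is the $\phi\in H^2_0$ for which $\cD^*\phi$ is the $L^2$ projection of $f$ onto $\cD^*H_0^2$.

\begin{lem}\label{lem:comm}
Let $Y$ be tangent and $\Yt=\Pi Y\Pi+(I-\Pi)Y(I-\Pi)$. Then $\Yt-Y$ extends to a bounded operator on $H^s$ for every $s\ge2$.
\end{lem}
\begin{proof}
For $v\in\cN^{s+1}$, we have $(I-\Pi)Yv=G[\cD,Y]v$, whose $H^s$ norm is $\lesssim\|v\|_s$. Let $p\in\cZ^{s+1}$. For boundary sampling $\gamma Yp=0$, so $\Pi Yp=0$. For in-domain sampling, $p=\cD^*\phi$ and $Y\phi\in H^2_0$. Hence $\Pi Yp=\Pi[Y,\cD^*]\phi$, whose $H^s$ norm is $\lesssim\|\phi\|_{s+2}\lesssim\|p\|_s$.
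\end{proof}

\section{The Mat\'ern inner product}

On $\RR^d$ the Mat\'ern norm is $\|\Lambda U\|_{L^2}$, where $\Lambda=c_1(c_2-\Delta)^{\tau/2}$ with $c_1,c_2>0$. For an open set $O$, the norm $\|f\|_{\cH(O)}$ is the least norm of an extension of $f|_O$. We write $\bar f$ for the minimal extension from $\Omega$.

For any vector field $W$, the commutator $[\Lambda,W]$ has order $\tau$ and $W+W^*$ has order $0$. Differentiating in $r$ and using Gronwall's lemma gives $\|\Lambda(U\circ\Phi_r)\|_{L^2}\le e^{C|r|}\|\Lambda U\|_{L^2}$. Taking the infimum over extensions yields
\begin{equation}\label{eq:flow}
e^{-C|r|}\|f\|_{\cH(\Phi_r\Omega)}\le\|f\circ\Phi_r\|_\tau\le e^{C|r|}\|f\|_{\cH(\Phi_r\Omega)}.
\end{equation}
If $W$ is inward and $r\ge0$, then $\Phi_r\Omega\subset\Omega$, so $\|f\circ\Phi_r\|_\tau\le e^{Cr}\|f\|_\tau$. Differentiate at $r=0$. For a tangent field, apply the result to both signs and polarize. For $f,g\in H^{\tau+1}$ we obtain
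\begin{equation}\label{eq:ibp}
(Wf,f)\le C\|f\|_\tau^2\quad(W\text{ inward}),\qquad |(Yf,g)+(f,Yg)|\lesssim\|f\|_\tau\|g\|_\tau\quad(Y\text{ tangent}).
\end{equation}

\begin{lem}[Half-derivative shift]\label{lem:shift}
For $v\in H^{\tau+1}$ and $u\in H^\tau$,
\begin{equation}\label{eq:half}
|(v,u)|\lesssim\big(\|v\|_\tau\|v\|_{\tau+1}\|u\|_\tau\|u\|_{\tau-1}\big)^{1/2}.
\end{equation}
If moreover $\cD u=0$, then
\begin{equation}\label{eq:full}
|(v,u)|\lesssim\|v\|_{\tau+1}\|u\|_{\tau-1}.
\end{equation}
\end{lem}
\begin{proof}
Let $W$ be inward. By \eqref{eq:ibp}, the symmetric form $2C(f,g)-(Wf,g)-(f,Wg)$ is nonnegative on $H^{\tau+1}$. Its Cauchy--Schwarz inequality gives
\[
|(v,Wf)|\lesssim\big(\|v\|_\tau\|v\|_{\tau+1}\|f\|_\tau\|f\|_{\tau+1}\big)^{1/2}+\|v\|_{\tau+1}\|f\|_\tau .
\]
On $\overline\Omega$ each $\partial_j$ is a difference of two inward fields, so this also holds for $W=\partial_j$. Applying $(1-\Delta)^{-1}$ to a Sobolev extension of $u$, we can write $u=f_0+\sum_j\partial_jf_j$ with $\|f_j\|_{s+1}\lesssim\|u\|_s$ for $s=\tau-1,\tau$. Put $x=\|v\|_\tau\|u\|_\tau$ and $y=\|v\|_{\tau+1}\|u\|_{\tau-1}$. Then $|(v,u)|\lesssim\min(x,\sqrt{xy}+y)\le2\sqrt{xy}$, which is \eqref{eq:half}.

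For \eqref{eq:full}, choose tangent fields $Y_j$ spanning the tangent spaces of $\Gamma$. Inverting the elliptic operator $1+\sum Y_jY_j^*$ on $\Gamma$, write $\gamma u=h_0+\sum Y_jh_j$ with $|h_j|_{s+1}\lesssim|\gamma u|_s$. Then $Ph_j\in H^{\tau+1}$ and $\|Ph_j\|_\tau\lesssim\|u\|_{\tau-1}$. The function $Y_jPh_j-PY_jh_j$ has zero trace and source $[\cD,Y_j]Ph_j$, so its $H^\tau$ norm is also $\lesssim\|u\|_{\tau-1}$. Thus $u=f_0+\sum Y_jf_j$ with $\|f_j\|_\tau\lesssim\|u\|_{\tau-1}$, and \eqref{eq:ibp} concludes.
\end{proof}

By \eqref{eq:energy} and \eqref{eq:half}, the two parts of the splitting are weakly coupled. For $v\in\cN^{\tau+1}$ and $g\in\cZ^\tau$,
\begin{equation}\label{eq:coupling}
|a(v,g)|=\lambda|(v,g)|\lesssim\big(\eps\lambda\|v\|_\tau\|v\|_{\tau+1}\big)^{1/2}\|g\|_a .
\end{equation}

\begin{lem}[Tangential regularity]\label{lem:tang}
For a tangent field $Y$, the operator $\Yt$ generates a group $U_r$ on each $H^s$, $s\ge2$, which commutes with $\Pi$. For $|r|\le1$,
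\begin{equation}\label{eq:invariance}
\|U_rf-f\circ\Phi_r\|_2\lesssim|r|\|f\|_2,\qquad|a(U_rf,g)-a(f,U_{-r}g)|\lesssim|r|\|f\|_a\|g\|_a .
\end{equation}
Suppose that $V\in\cH$ solves $a(V,\cdot)=L$. Suppose that $|L(f)|+|L(\Yt f)|\le C_YB\|f\|_a$ for all $f\in H^{\tau+1}$ and each tangent $Y$. Then
\[
\|U_rV-V\|_a\lesssim|r|B,\qquad\|\Pi V\|_{\tau+1}\lesssim\lambda^{-1/2}B .
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:comm}, $\Yt$ is a bounded perturbation of the generator of $f\mapsto f\circ\Phi_r$. This gives the group and the first bound in \eqref{eq:invariance}. The group commutes with $\Pi$ because $\Yt$ does.

Let $f=v+p\in H^{\tau+1}$ with $v=\Pi f$. Then
\[
\cE(\Yt f,f)=\ip{Yv}v_X+\ip{Yp}p_X+\ip{Y\cD p}{\cD p}+\ip{[\cD,Y]p}{\cD p}.
\]
Since $Y$ is tangent, integration by parts bounds this by $C\,\cE(f,f)$ in absolute value. With \eqref{eq:ibp} and Lemma~\ref{lem:comm}, we get $|a(\Yt f,f)|\lesssim\|f\|_a^2$. Hence $\|U_rf\|_a\lesssim\|f\|_a$ and, by polarization, $|\frac{d}{dr}a(U_rf,U_rg)|\lesssim\|f\|_a\|g\|_a$. Integration and density give the second bound in \eqref{eq:invariance}.

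Now $\|V\|_a\lesssim B$, and for $g\in H^{\tau+1}$,
\[
a(U_rV-V,g)=-\int_0^rL(\Yt U_{-r'}g)\,dr'+O(|r|B\|g\|_a)=O(|r|B\|g\|_a).
\]
So $\|U_rV-V\|_a\lesssim|r|B$. Put $v=\Pi V$. The quotients $(U_rv-v)/r$ are $O(\lambda^{-1/2}B)$ in $H^\tau$ and converge to $\Yt v$ in $H^{\tau-1}$. Thus $\|Yv\|_\tau\lesssim\lambda^{-1/2}B$. Taking traces for a finite spanning family of fields gives $|\gamma v|_{\tau+1/2}\lesssim\lambda^{-1/2}B$. We conclude by (F1), since $v=P\gamma v$.
\end{proof}

\section{Analysis of the pollution}

\subsection{Error decomposition}

The \emph{pollution operator} is $T_\lambda=\Pi R_\lambda G:L^2\to\cN^\tau$.

\begin{lem}\label{lem:decomp}
Write $R_\lambda u^*-u^*=T_\lambda\cD u^*+\varrho_\lambda$. For $2\le s\le\tau$ and $\iota\le t\le2$,
\[
\|\varrho_\lambda\|_t\lesssim\big(\ell^{s-t}+\eps^{s-1-t/2}\big)\|u^*\|_s .
\]
Moreover $\|\varrho_\lambda\|_2\to0$ as $\lambda\to0$, for each $u^*\in H^2$.
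\end{lem}
\begin{proof}
Let $\|u^*\|_s\le1$. We have $\varrho_\lambda=(\Pi R_\lambda v^*-v^*)-p$, where $v^*=\Pi u^*$ and $p=(I-\Pi)(u^*-R_\lambda u^*)$.

Truncate the expansion (F2) of $\gamma v^*$ at frequency $1/\ell$. This gives $v_\ell\in\cN^\tau$ with $\|v_\ell\|_\tau\lesssim\ell^{s-\tau}$ and $\|v^*-v_\ell\|_{t}\lesssim\ell^{s-t}$ for all $t\in[\iota,2]$. From $a(R_\lambda v^*-v_\ell,f)=\ip{v^*-v_\ell}f_X-\lambda(v_\ell,f)$ we get $\|R_\lambda v^*-v_\ell\|_a\lesssim\ell^{s-\iota}$. By \eqref{eq:energy}, $\|\Pi R_\lambda v^*-v^*\|_t\lesssim\ell^{s-t}$.

The form $\cE(u,u'-R_\lambda u')=\cE(u,u')-a(R_\lambda u,R_\lambda u')$ is symmetric, and its diagonal is
\begin{equation}\label{eq:J}
J_\lambda(u)^2=\min_{f\in\cH}\ \cE(u-f,u-f)+\lambda\|f\|_\tau^2\ \ge0 .
\end{equation}
Smoothing $u$ at scale $\eps$ shows that $J_\lambda(u)\lesssim\eps^{s-2}\|u\|_s$. In particular $\|p\|_2\lesssim\eps^{s-2}$. Let $\zeta\in\cZ^2$ solve $\cE(\zeta,g)=\ip pg$ for all $g\in\cZ^2$. Then $\cD\zeta=G^*(p-(1-2\iota)\zeta)$, so $\|\zeta\|_3\lesssim\|p\|_0$. Therefore
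\[
\|p\|_0^2=\cE(\zeta,u^*-R_\lambda u^*)\le J_\lambda(\zeta)J_\lambda(u^*)\lesssim\eps^{s-1}\|p\|_0 .
\]
Interpolation gives $\|p\|_t\lesssim\eps^{s-1-t/2}$. The last claim follows from the cases $s=2$ and $s=\tau$ by density.
\end{proof}

\subsection{A dual problem}

On $\cN^2$ put $\|v\|_\star=\|v\|_X+\ell^{2-\iota}\|v\|_2$. Interpolation gives
\begin{equation}\label{eq:star}
\|v\|_t\lesssim\ell^{\iota-t}\|v\|_\star\qquad(\iota\le t\le2).
\end{equation}
A \emph{test functional} is a linear form $F$ on $\cN^2$ with $|F|\le\|\cdot\|_\star$. Given $F$, define $V\in\cH$ and its associated functions by
\[
a(V,f)=F(\Pi f)\quad(f\in\cH),\qquad v=\Pi V,\qquad p=V-v,\qquad\psi=\cD p+(1-2\iota)G^*p .
\]
For $q\in L^2$ and $g\in\cZ^\tau$, the identities $F(T_\lambda q)=a(V,R_\lambda Gq)=\cE(p,Gq)$ and $a(V,g)=0$ read
\begin{equation}\label{eq:dual}
F(T_\lambda q)=\ip\psi q,\qquad\ip\psi{\cD g}=-\lambda(V,g).
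\end{equation}
All bounds in this subsection are uniform in $F$.

\begin{lem}\label{lem:psi}
We have $\|\psi\|_0\lesssim\kappa$ and $\|\psi\|_1\lesssim\kappa/\eps$. For the flow of a tangent field and $|r|\le\ell$,
\begin{equation}\label{eq:modulus}
\|\psi\circ\Phi_r-\psi\|_0\lesssim(|r|/\ell)^{1/2}\kappa .
\end{equation}
If $r\ge\eps$ and $\|q\|_j\le Br^{-j}$ for $j=\sigma-1$ and $j=\sigma$, then
\begin{equation}\label{eq:negative}
|\ip\psi q|\lesssim\kappa\,(\eps/r)^{\sigma-1/2}B .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:energy}, $\|\Pi f\|_\star\lesssim\|f\|_a$, so $\|V\|_a\lesssim1$. Since $\Pi$ is a contraction for $\|\cdot\|_X$,
\[
\|\Pi\Yt f\|_\star\lesssim\|\Pi f\|_{\iota+1}+\ell^{2-\iota}\|\Pi f\|_3\lesssim\ell^{-1}\|f\|_a .
\]
Lemma~\ref{lem:tang} therefore gives
\[
\|v\|_\tau\lesssim\lambda^{-1/2},\qquad\|v\|_{\tau+1}\lesssim\lambda^{-1/2}\ell^{-1},\qquad\|U_rv-v\|_\tau\lesssim\lambda^{-1/2}|r|/\ell .
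\]
As $\|p\|_a^2=-a(v,p)$, inequality \eqref{eq:coupling} yields $\|p\|_a\lesssim\kappa$. The first two bounds follow from \eqref{eq:energy}.

For $g\in\cZ^\tau$ we have $a(V,g)=a(V,U_{-r}g)=0$. By \eqref{eq:invariance},
\[
a(U_rp-p,g)=-a(U_rv-v,g)+O(|r|\|g\|_a).
\]
Take $g=U_rp-p$ and use \eqref{eq:coupling}. This gives $\|U_rp-p\|_2\lesssim(|r|/\ell)^{1/2}\kappa+|r|$. In $L^2$, the difference $\cD U_rp-(\cD p)\circ\Phi_r$ is $O(|r|\|p\|_2)$, and so is $(G^*p)\circ\Phi_r-G^*p$. Since $|r|\le(|r|/\ell)^{1/2}\ell$ and $\ell\le\kappa$, we obtain \eqref{eq:modulus}.

Finally, $\ip\psi q=-\lambda(v,Gq)-\lambda(p,Gq)$. By \eqref{eq:half}, the first term is $O(\eps^\sigma\ell^{-1/2}r^{1/2-\sigma}B)$. The second is $O(\kappa\,\eps^\sigma r^{-\sigma}B)$. This proves \eqref{eq:negative}.
\end{proof}

The next two lemmas show that $\psi$ concentrates in a boundary layer.

\begin{lem}\label{lem:interior}
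There is $C_0$ such that, for every multi-index $\beta$ and every $x\in\Omega$ with $\dist(x,\Gamma)\ge\eps$,
\[
|\partial^\beta\psi(x)|\le C_\beta\,\eps^{-C_0}\dist(x,\Gamma)^{-|\beta|}.
\]
\end{lem}
\begin{proof}
Extend $\cD$ to a smooth elliptic operator on $\RR^d$, equal to $-\Delta$ outside a compact set. For $\chi\in C_c^\infty(\Omega)$ we have $\cD^*\chi\in\cZ^\tau$, so $a(V,\cD^*\chi)=0$. Thus $f=\mathcal A_\lambda\bar V$ vanishes in $\Omega$, where
\[
\mathcal A_\lambda=\cD\big(\cD^*\cD+1-2\iota+\lambda|\Omega|\Lambda^2\big).
\]
Also $\|f\|_{H^{-\tau-2}(\RR^d)}\lesssim\|V\|_\tau\lesssim\lambda^{-1/2}$.

Let $M_\lambda=(1-\Delta)^3+\lambda(1-\Delta)^{\tau+1}$. The symbols of $\mathcal A_\lambda M_\lambda^{-1}$ are bounded in $S^0_{1,0}$ and elliptic, uniformly in $\lambda\le1$. Take left parametrices and compose them on the left with $M_\lambda^{-1}$. This gives $Q_\lambda\mathcal A_\lambda=I+S_\lambda$, with $Q_\lambda$ bounded in order $0$ and $S_\lambda$ bounded in order $-\infty$. Hence $\bar V=Q_\lambda f-S_\lambda\bar V$.

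The kernel of $Q_\lambda$ satisfies $|\partial_x^\beta\partial_y^{\beta'}Q_\lambda(x,y)|\lesssim|x-y|^{-d-|\beta|-|\beta'|}$, and $f$ is supported outside $\Omega$. Therefore
\[
|\partial^\beta V(x)|\lesssim\lambda^{-1/2}\dist(x,\Gamma)^{-d-\tau-3-|\beta|}\qquad(x\in\Omega).
\]
This proves the claim for $\cD p=\cD V$. For in-domain sampling, $\phi=G^*p$ satisfies $\cD\cD^*\phi=\cD V$ and $\|\phi\|_0\lesssim1$. Rescaled interior elliptic estimates on the ball $B(x,\dist(x,\Gamma)/2)$ give the claim for $\phi$.
\end{proof}

\begin{lem}\label{lem:L1}
For every $\eta>0$, $\|\psi\|_{L^1(\Omega)}\lesssim\kappa\,\eps^{1/2-\eta}$. For every compact $\Omega'\subset\Omega$, $\|\psi\|_{L^1(\Omega')}=o(\kappa\,\eps^{1/2})$.
\end{lem}
\begin{proof}
Let $\eta$ be small and $|q|\le1$. The set where $\dist(\cdot,\Gamma)\le2\eps^{1-\eta}$ contributes $O(\kappa\,\eps^{(1-\eta)/2})$ to $\ip\psi q$, by Cauchy--Schwarz. Split the rest of $q$ into $O(\log(1/\eps))$ pieces $q_\delta$, supported where $\delta\le\dist(\cdot,\Gamma)\le2\delta$, with $\delta\ge\eps^{1-\eta}$. Then $\|q_\delta\|_0\lesssim\delta^{1/2}$.

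Put $r=\delta\eps^\eta\ge\eps$. Let $\omega_r$ be an even, smooth, compactly supported mollifier at scale $r$, whose moments of orders $1,\dots,M-1$ vanish. By Lemma~\ref{lem:interior} and Taylor's formula,
\[
|\ip{\psi-\omega_r*\psi}{q_\delta}|\lesssim\eps^{\eta M-C_0}\le\eps^2
\]
for $M$ large. By \eqref{eq:negative} and $\sigma>1$,
\[
|\ip\psi{\omega_r*q_\delta}|\lesssim\kappa\,(\eps/r)^{\sigma-1/2}\delta^{1/2}\le\kappa\,(\eps\delta/r)^{1/2}=\kappa\,\eps^{(1-\eta)/2}.
\]
Summing proves the first claim. If $q$ is supported in $\Omega'$, only $\delta\asymp1$ occurs, and the bound is $\kappa\,\eps^{(1-\eta)(\sigma-1/2)}+\eps^2$. This is $o(\kappa\eps^{1/2})$ when $\eta$ is small enough.
\end{proof}

\subsection{Upper and lower bounds}

The lower bounds use the Steklov eigenpairs $(k_i,g_i)$ of (F2). For $\alpha\in(0,1)$, let
\[
\mathcal I=\{i:\alpha\le k_i\ell\le2\alpha\},\qquad\varphi_i=Pg_i/\|Pg_i\|_X .
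\]
Then $\|\varphi_i\|_s\asymp k_i^{s-\iota}$ for $s\ge0$. Let $\psi_i$ be the function $\psi$ of the test functional $\ip{\varphi_i}\cdot_X$.

\begin{lem}\label{lem:layer}
There is $\alpha$ such that the following holds for all small $\lambda$. For each $i\in\mathcal I$ there is $g\in\cZ^\tau$ with
\[
\|g\|_s\lesssim\eps^{\tau-s}\quad(2\le s\le\tau),\qquad|\ip{\psi_i}{\cD g}|\gtrsim\kappa\,\eps^{\tau-2}.
\]
In particular $\|\psi_i\|_0\gtrsim\kappa$.
\end{lem}
\begin{proof}
Write $\varphi=\varphi_i$ and $k=k_i$, and put $\delta=\eps/\alpha$. Then $\kappa^2\le k\delta\le2\kappa^2$. For fixed $\alpha$, we have $k\to\infty$ and $k\delta\to0$ as $\lambda\to0$. Until $\alpha$ is chosen, constants do not depend on it.

\emph{Step 1: a layer correlated with $\varphi$.} Let $W$ be a field equal to $-\mathbf A\mathbf n$ on $\Gamma$; it is inward. With $P_0$ as in (F2), elliptic regularity gives $\|Pg_i-P_0g_i\|_{\tau+1}\lesssim\|Pg_i\|_\tau$. Since $\gamma WP_0g_i=-kg_i$, the trace of $W\varphi+k\varphi$ is $O(\|\varphi\|_\tau)$ in $H^{\tau-1/2}(\Gamma)$. Its source is $[\cD,W]\varphi$. Hence $\|W\varphi+k\varphi\|_\tau\lesssim\|\varphi\|_\tau$. Duhamel's formula reads
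\[
\varphi\circ\Phi_\delta=e^{-k\delta}\varphi+\int_0^\delta e^{-k(\delta-r)}(W\varphi+k\varphi)\circ\Phi_r\,dr .
\]
With \eqref{eq:flow}, it gives for small $\lambda$
\[
\|\varphi\|_{\cH(\Phi_\delta\Omega)}\le e^{C\delta}(e^{-k\delta}+C\delta)\|\varphi\|_\tau\le(1-k\delta/2)\|\varphi\|_\tau .
\]
The left side is the distance in $\cH$ from $\varphi$ to the subspace of functions vanishing on $\Phi_\delta\Omega$. By Pythagoras, this subspace contains $f$ with $\|f\|_\tau=1$ and $(\varphi,f)\ge\frac12\kappa\|\varphi\|_\tau$.

Let $\Delta_\delta u=u-u\circ\Phi_\delta$, and fix an integer $j>\tau$. The operator $\Delta_\delta^j$ has norm $O(1)$ on $L^2$ and $O(\delta^j)$ from $H^j$ to $L^2$. Since $f=\Delta_\delta^jf$, interpolation gives $\|f\|_0\lesssim\delta^\tau$, and then $\|f\|_s\lesssim\delta^{\tau-s}$ for $0\le s\le\tau$. Put $g=(I-\Pi)f$. Then $\|g\|_s\lesssim\delta^{\tau-s}$ for $2\le s\le\tau$. By \eqref{eq:full}, $|(\varphi,\Pi f)|\lesssim k\delta\|\varphi\|_\tau$. Thus
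\begin{equation}\label{eq:corr}
(\varphi,g)\ge(\tfrac12\kappa-C\kappa^2)\|\varphi\|_\tau .
\end{equation}

\emph{Step 2: the dual solution is close to $\varphi$.} The difference $w=V-\varphi$ solves $a(w,\cdot)=-\lambda(\varphi,\cdot)$. By \eqref{eq:energy}, $\|w\|_{\tau-1}\lesssim\ell\lambda^{-1/2}\|w\|_a$. So \eqref{eq:half} gives $\|w\|_a^2\lesssim(\lambda k\ell)^{1/2}\|\varphi\|_\tau\|w\|_a$, and therefore
\[
\|w\|_\tau\lesssim\alpha^{1/2}\|\varphi\|_\tau .
\]
By \eqref{eq:ibp} and Lemma~\ref{lem:comm}, Lemma~\ref{lem:tang} applies to $w$ with $B=\lambda^{1/2}k\|\varphi\|_\tau$. It gives $\|\Pi w\|_{\tau+1}\lesssim k\|\varphi\|_\tau$. Hence, by \eqref{eq:half},
\[
|(\Pi w,g)|\lesssim\alpha^{1/4}\kappa\|\varphi\|_\tau .
\]
Since $v=\varphi+\Pi w$ and $\|p\|_a^2=-a(v,p)$, inequality \eqref{eq:coupling} gives
\[
|(p,g)|\lesssim\|p\|_\tau\lesssim(k\eps)^{1/2}\|\varphi\|_\tau\lesssim\alpha^{1/2}\kappa\|\varphi\|_\tau .
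\]
Now $V=\varphi+\Pi w+p$. By \eqref{eq:corr}, we can fix $\alpha$ so small that $(V,g)\ge\frac14\kappa\|\varphi\|_\tau$ for all small $\lambda$. For this $\alpha$ we have $\|\varphi\|_\tau\asymp\lambda^{-1/2}$, and \eqref{eq:dual} concludes.
\end{proof}

From now on $\alpha$ is fixed, so $\#\mathcal I\asymp\ell^{1-d}$ by (F2). We need the Bessel-type inequality
\begin{equation}\label{eq:bessel}
\sum_{i\in\mathcal I}\ip{\psi_i}q^2=\sum_{i\in\mathcal I}\ip{\varphi_i}{f}_X^2\lesssim\ell^{2(t-\iota)}\|f\|_t^2,\qquad f=T_\lambda q,\quad\iota\le t\le2 .
\end{equation}
For boundary sampling it follows from (F2) and $|\gamma f|_{t-1/2}\asymp\|f\|_t$. For in-domain sampling, let $\cD^*\zeta=f$ and $\gamma\zeta=0$. Green's formula gives $\int_\Omega f\,Pg_i=-\int_\Gamma g_i\,\mathbf n\cdot\mathbf A\nabla\zeta$. We then use (F2), $|\mathbf n\cdot\mathbf A\nabla\zeta|_{t+1/2}\lesssim\|f\|_t$ and $\|Pg_i\|_X\asymp\ell^{1/2}$.

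\begin{prop}\label{prop:T}
Let $\iota\le t\le2$, $2\le s<\tau-\frac12$ and $\eta>0$. Then
\begin{gather}
\|T_\lambda\|_{H^{s-2}\to H^t}\asymp\ell^{\,s_*-t},\label{eq:Ts}\\
\ell^{\,t_*-t}\lesssim\|T_\lambda\|_{L^\infty\to H^t}\lesssim\ell^{\,t_*-t}\eps^{-\eta},\label{eq:Tinf}\\
\|T_\lambda\cD\|_{C^2(\overline\Omega)\to H^t}\gtrsim\ell^{\,t_*-t}\eps^{\eta}.\label{eq:TC}
\end{gather}
\end{prop}
\begin{proof}
\emph{Upper bounds.} By \eqref{eq:star}, \eqref{eq:dual} and Hahn--Banach, $\|T_\lambda q\|_t\lesssim\ell^{\iota-t}\sup_F|\ip\psi q|$. Lemma~\ref{lem:L1} and \eqref{eq:exponents} give the upper bound in \eqref{eq:Tinf}.

Let $\|q\|_{s-2}\le1$. A Littlewood--Paley decomposition of an extension gives $q=q'+\sum_rq_r$, over dyadic $r\in[\eps,1]$, with $\|q'\|_0\lesssim\eps^{s-2}$ and $\|q_r\|_j\lesssim r^{s-2-j}$ for $j\ge0$. Since $s-2<\sigma-\frac12$, Lemma~\ref{lem:psi} gives
\[
|\ip\psi q|\lesssim\kappa\,\eps^{s-2}+\kappa\sum_r(\eps/r)^{\sigma-1/2}r^{s-2}\lesssim\kappa\,\eps^{s-2}.
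\]
This is the upper bound in \eqref{eq:Ts}.

\emph{Lower bound in \eqref{eq:Ts}.} Take $q=\cD g$ from Lemma~\ref{lem:layer}, and keep one term in \eqref{eq:bessel}.

\emph{Lower bound in \eqref{eq:Tinf}.} Cover $\overline\Omega$ by finitely many diffeomorphic images $O\subset\overline\Omega$ of the closed unit cube, whose first $d-1$ coordinate fields extend to tangent fields. By Lemma~\ref{lem:layer}, some $O$ satisfies $\|\psi_i\|_{L^2(O)}\gtrsim\kappa$ for all $i$ in a set $\mathcal I'\subset\mathcal I$ with $\#\mathcal I'\gtrsim\ell^{1-d}$.

Divide $O$ into a grid of cells $Q$, with sides comparable to $h\ell$ in the first $d-1$ directions and to $h\eps$ in the last. Let $\psi_i^\circ$ be the function equal on each cell to the mean of $\psi_i$. Bound the variance on a cell by the mean squared difference between two of its points, and change one coordinate at a time. Lemma~\ref{lem:psi} then gives
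\[
\|\psi_i-\psi_i^\circ\|_{L^2(O)}\lesssim(h^{1/2}+h)\kappa .
\]
Fix $h$ so small that $\|\psi_i^\circ\|_{L^2(O)}\gtrsim\kappa$ for $i\in\mathcal I'$. Let $q=\sum_Q\pm\mathbf 1_Q$, with independent uniform signs. Then
\[
\EE\sum_{i\in\mathcal I'}\ip{\psi_i}q^2=\sum_{i\in\mathcal I'}\sum_Q\ip{\psi_i}{\mathbf 1_Q}^2\gtrsim\ell^{1-d}\cdot\eps\ell^{d-1}\cdot\kappa^2=\eps\kappa^2 .
\]
By \eqref{eq:bessel} and \eqref{eq:exponents}, some choice of signs has $\|T_\lambda q\|_t\gtrsim\ell^{t_*-t}$.

\emph{Proof of \eqref{eq:TC}.} Mollify this $q$ at scale $\eps^3$ to get $\tilde q$. The two functions differ on a set of measure $O(\eps^2)$, so $\|q-\tilde q\|_0\lesssim\eps$. By \eqref{eq:Ts} with $s=2$, we have $\|T_\lambda(q-\tilde q)\|_t\lesssim\eps^{1/2}\ell^{t_*-t}$. We may assume $\eta<1$, and then $\|\tilde q\|_{C^{\eta/3}}\lesssim\eps^{-\eta}$. By Schauder's estimate, the solution of $\cD u=\tilde q$, $\gamma u=0$ has $\|u\|_{C^2}\lesssim\eps^{-\eta}$.
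\end{proof}

\subsection{Estimation error}

Let $\widehat\cE$ and $\widehat a$ be the empirical versions of $\cE$ and $a$. Let $\Sigma$ and $\widehat\Sigma$ be the operators on $\cH$ representing $\cE$ and $\widehat\cE$. The next lemma is the argument of \citet[Appendix~C]{piks}, read in the norm of $\cH$.

\begin{lem}\label{lem:est}
Let $\cH=H^\tau$, $\tau>2+d/2$, carry any equivalent Hilbert norm. Under Assumption~\ref{ass:data} and \eqref{eq:lambda}, $\|\uh_\lambda-R_\lambda u^*\|_\tau\to0$ almost surely.
\end{lem}
\begin{proof}
Write the normal equations as $(\widehat\Sigma+\lambda)\uh_\lambda=\widehat\mu$ and $(\Sigma+\lambda)R_\lambda u^*=\mu$. Then
\[
\uh_\lambda-R_\lambda u^*=(\widehat\Sigma+\lambda)^{-1}\big[\widehat\mu-\mu+(\Sigma-\widehat\Sigma)R_\lambda u^*\big].
\]
Each of $\widehat\mu-\mu$ and $\widehat\Sigma-\Sigma$ is a sum of two averages of bounded, centered, i.i.d.\ elements of a Hilbert space. By (F3) and Borel--Cantelli, they are $O(\sqrt{\log N/N})$ almost surely. Since $\|R_\lambda u^*\|_\tau\lesssim\lambda^{-1/2}$, the difference is $O(\lambda^{-3/2}\sqrt{\log N/N})$.
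\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:bias} and Proposition~\ref{prop:equiv}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:decomp} and~\ref{lem:est}, $\uh-u^*-T_\lambda\cD u^*\to0$ in $H^2$ almost surely. It remains to study $T_\lambda\cD u^*$. Since $t_*>\iota$, the upper bound in \eqref{eq:Tinf} proves (i). For the other parts, take $\lambda=\lambda_{n,n}$.

(ii) By \eqref{eq:Tinf}, there are functionals $F_n$ of norm one on $H^{t_*}$ such that $F_n\circ T_\lambda$ has norm $\gtrsim1$ on $L^\infty$. By \eqref{eq:star} and \eqref{eq:exponents}, $c\kappa\eps^{1/2}F_n$ is a test functional for some fixed $c>0$. Hence $F_n(T_\lambda q)=\ip{\Psi_n}q$, where $\Psi_n=\psi/(c\kappa\eps^{1/2})$. We have $\|\Psi_n\|_{L^1}\gtrsim1$, while $\Psi_n\to0$ in $L^1_{\rm loc}(\Omega)$ by Lemma~\ref{lem:L1}. So $(\Psi_n)$ is not uniformly integrable. By the Dunford--Pettis theorem, it does not converge weakly to zero in $L^1$. Thus some $q\in L^\infty$ has $\limsup\|T_\lambda q\|_{t_*}>0$. The solution of $\cD u^*=q$, $\gamma u^*=0$ is admissible by (F1).

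(iii) For $t_*<t\le2$, the norms in \eqref{eq:TC} tend to infinity. By Banach--Steinhaus, $\|T_\lambda\cD u^*\|_t$ is unbounded for all $u^*$ in a residual subset of $C^2(\overline\Omega)$. Intersect these sets over a sequence $t\downarrow t_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By Lemma~\ref{lem:decomp} and \eqref{eq:Ts}, it suffices to check that $\ell^{s-t}+\eps^{s-1-t/2}=o(\ell^{s_*-t})$. For the first term, use $s>s_*$. By \eqref{eq:exponents}, the second term divided by $\ell^{s_*-t}$ is a power of $\ell$ with exponent
\[
\theta(1-t/2)+t-\iota-(\theta-1)/2 .
\]
This is affine in $t$ and positive at $t=\iota$. It is positive at $t=2$ because $\theta<3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Here $\theta\sigma=\tau-\frac12$. Choose distinct indices $i_j$ with $k_{i_j}\asymp2^j$, and a nonzero $\chi\in C_c^\infty(\Omega)$. Put
\[
q_j(x)=\chi(x)\cos(2^{\theta j}x^1),\qquad Sq=\sum_{j\ge1}j^{-1}\ip q{q_j}\,g_{i_j},
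\]
where $x^1$ is the first coordinate. Since $|\ip q{q_j}|\lesssim2^{-\theta\sigma j}\|q\|_\sigma$, the map $S:H^\sigma\to H^{\tau-1/2}(\Gamma)$ is bounded. Use the diagonal norm of (F2) on $\Gamma$ and define
\[
\|u\|_\sharp^2=\|\cD u\|_\sigma^2+|\gamma u-S\cD u|_{\tau-1/2}^2 .
\]
By (F1) this is an equivalent norm on $H^\tau$. It is the quotient of the equivalent norm on $H^\tau(\RR^d)$ whose square is $\|u\|_\sharp^2+\|\Lambda(U-\bar u)\|_{L^2}^2$, with $u=U|_\Omega$. The kernel of the latter is $C^4$ by Sobolev embedding.

Given $\lambda$, choose $j$ with $\lambda4^{\theta\sigma j}\asymp c$, for a small fixed $c$. Take $u^*=Gq_j$, and let $u_\lambda$ be the population estimator for $\|\cdot\|_\sharp$. Using $u^*$ as a competitor gives $\|\cD u_\lambda-q_j\|_0^2\lesssim c$, so $\ip{\cD u_\lambda}{q_j}\gtrsim1$. Now minimize over $\gamma u$ with $\cD u$ fixed. The coefficient of $\gamma u_\lambda$ on $g_{i_j}$ is
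\[
\frac{b}{1+b}\,j^{-1}\ip{\cD u_\lambda}{q_j},\qquad b=\lambda(1+k_{i_j})^{2\tau-1}\asymp c .
\]
Hence $\|\Pi u_\lambda\|_t\gtrsim2^{j(t-1/2)}/j$, while $\|(I-\Pi)u_\lambda\|_2\lesssim1$. By Schauder's estimate, $\|u^*\|_{C^2}\lesssim2^{\eta j}$ for every $\eta>0$. So the norm of $u^*\mapsto u_\lambda$ from $C^2(\overline\Omega)$ to $H^t$ tends to infinity for $\frac12<t\le2$. We conclude as in Theorem~\ref{thm:main}(iii), using Lemma~\ref{lem:est}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\ell_0=n^{-1/(2s_*+d-1)}$, $\lambda_0=\ell_0^{2\tau}$ and $\eps_0=\ell_0^\theta$. Write $a_0$ for the form $a$ at $\lambda_0$. Then
\[
r_n^2=\ell_0^{2(s_*-t)}=\ell_0^{1-d-2t}/n ,
\]
and $s_*>s-2>t$. For $\lambda>1$ we set $\ell=\eps=1$. The Sobolev interpolation inequalities give, for all $\lambda>0$,
\begin{equation}\label{eq:sup}
\|f\|_t\lesssim\ell^{-t}\|f\|_a,\qquad\|f\|_{L^\infty}^2+\|\cD f\|_{L^\infty}^2\lesssim\eps^{-d}\|f\|_a^2 .
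\end{equation}

\paragraph{A good event.} We have $2s_*+d-1=(2s-3)\theta+d-2>\theta d$. So $\eps_0^{-d}\le n^{1-\eta}$ for some $\eta>0$. Apply (F3) in $(\cH,a_0)$ to the representers of $f\mapsto f(x_i)$, and then to those of $f\mapsto\cD f(z_j)$. Both covariance operators have norm at most one, and bounded below, as one sees on a fixed function. Thus, with probability tending to one uniformly in $m\ge n$,
\begin{equation}\label{eq:good}
|\widehat\cE(f,f)-\cE(f,f)|\le\tfrac12a_0(f,f)\qquad\text{for all }f\in\cH .
\end{equation}
On this event, $\frac12a\le\widehat a\le\frac32a$ for every $\lambda\ge\lambda_0$.

\paragraph{Bias for $\lambda\ge\lambda_0$.} Let $\|u^*\|_s\le1$, and let $\tilde u$ be the mean of $\uh_\lambda$ given the inputs. Then
\[
\widehat a(\tilde u-R_\lambda u^*,f)=(\widehat\cE-\cE)(u^*-R_\lambda u^*,f).
\]
The right side is a sum of two centered averages of functionals of $f$. By \eqref{eq:sup}, its squared dual norm on $(\cH,a)$ has expectation
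\[
\lesssim\eps^{-d}J_\lambda(u^*)^2/n\lesssim\eps^{2s-4-d}/n\le1/n .
\]
Using \eqref{eq:good}, we obtain, uniformly in $\lambda\ge\lambda_0$, $m$ and $u^*$,
\begin{equation}\label{eq:transfer}
\|\tilde u-R_\lambda u^*\|_t=O_\PP(\ell^{-t}n^{-1/2})=o_\PP(\ell^{\,s_*-t}).
\end{equation}

For each $\lambda$, some target in the ball has $\|R_\lambda u^*-u^*\|_t\gtrsim\ell^{s_*-t}$. For $\lambda$ below a constant $\lambda_1$, this is Theorem~\ref{thm:bias}. For $\lambda\ge\lambda_1$, take a fixed nonzero $u^*\in\cN^\tau$ in the ball. By \eqref{eq:J}, $\ip{u^*}{u^*-R_\lambda u^*}=J_\lambda(u^*)^2\ge J_{\lambda_1}(u^*)^2>0$. In both cases \eqref{eq:transfer} gives $\|\tilde u-u^*\|_t\gtrsim r_n$ with probability at least $\frac12$, for large $n$.

\paragraph{Variance for $\lambda\le\lambda_0$.} Let $\mathsf B:\RR^n\to H^t$ map the value labels to the estimator, with the physics labels set to zero. Let $\mathcal S$ be the span of the $Pg_i$ with $\alpha\le k_i\ell_0\le2\alpha$, for a new small constant $\alpha$. On $\mathcal S$ we have $\|\varphi\|_j\asymp(\alpha/\ell_0)^j\|\varphi\|_0$ for $j\ge0$.

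For $\varphi\in\mathcal S$, put $\mathbf y=(\varphi(x_i))_{i\le n}$ and $w=\mathsf B\mathbf y-\varphi$. Since $\cD\varphi=0$, we have $\widehat a(w,w)=-\lambda(\varphi,w)$. Hence $\|w\|_\tau\le\|\varphi\|_\tau$, and then
\[
\widehat\cE(w,w)+\lambda_0\|w\|_\tau^2=\widehat a(w,w)+(\lambda_0-\lambda)\|w\|_\tau^2\le\lambda_0\|\varphi\|_\tau^2 .
\]
On the event \eqref{eq:good}, inequality \eqref{eq:sup} at $\lambda_0$ gives $\|w\|_t\lesssim\alpha^{\tau-t}\|\varphi\|_t$. Fix $\alpha$ so that $\|w\|_t\le\frac12\|\varphi\|_t$. On the same event, $|\mathbf y|^2\lesssim n\|\varphi\|_0^2$. So $\varphi\mapsto\mathbf y$ is injective on $\mathcal S$, and $\|\mathsf B\mathbf y\|_t^2\gtrsim\ell_0^{-2t}|\mathbf y|^2/n$ on its image. Since $\dim\mathcal S\asymp\ell_0^{1-d}$, the Hilbert--Schmidt norm satisfies $\|\mathsf B\|_{HS}^2\gtrsim r_n^2$. The conditional variance of $\uh_\lambda$ in $H^t$ is therefore $\gtrsim r_n^2$, for every target.

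\paragraph{Proof of (i).} For each $\lambda$, we have found a target whose conditional mean squared error is $\gtrsim r_n^2$ with probability at least $\frac12$. Given the inputs, the error is a fixed vector plus a linear combination of independent centered noises, drawn from two fixed bounded laws. The fourth moment of its norm is thus at most a constant times the square of the second moment. The Paley--Zygmund inequality concludes.

\paragraph{Proof of (ii).} Take $\lambda=\lambda_0$. Theorem~\ref{thm:bias} and \eqref{eq:transfer} give $\|\tilde u-u^*\|_t=O_\PP(r_n)$. On the event \eqref{eq:good}, the conditional covariance of $\uh_\lambda$ in $\cH$ is at most
\[
\frac Cn(\widehat\Sigma+\lambda)^{-1}\widehat\Sigma(\widehat\Sigma+\lambda)^{-1}\preceq\frac{2C}n(\Sigma+\lambda)^{-1}.
\]
So the conditional variance in $H^t$ is $\lesssim n^{-1}(\|\Pi\|_{HS}^2+\|I-\Pi\|_{HS}^2)$, where both operators act from $(\cH,a)$ to $H^t$. By (F1) and (F2),
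\[
\|\Pi\|_{HS}^2\lesssim\sum_i\frac{(1+k_i)^{2t}}{1+(\ell k_i)^{2\tau}}\lesssim\ell^{1-d-2t}.
\]
Let $j=\max(2,t+\frac d2+\eta)$, with $\eta>0$ small. The embedding $H^j\to H^t$ is Hilbert--Schmidt, so \eqref{eq:energy} gives $\|I-\Pi\|_{HS}^2\lesssim\eps^{4-2j}$. The condition on $\tau$ is equivalent to $\theta(d+2t-4)<d+2t-1$. Hence this term is also $O(\ell^{1-d-2t})$, and the variance is $O(r_n^2)$.\qed

\section{Useful results}\label{app:useful}

\paragraph{(F1) Elliptic regularity.} For $s\ge2$, the maps $(\cD,\gamma)$ and $(\cD^*,\gamma)$ are isomorphisms from $H^s$ onto $H^{s-2}\times H^{s-1/2}(\Gamma)$. The map $\cD\cD^*$ is an isomorphism from $H^{s+2}\cap H_0^2$ onto $H^{s-2}$. For all $s\ge0$, $\|Pg\|_s\asymp|g|_{s-1/2}$ \citep[Chapter~2]{lm}. If $u\in H^2$ and $\gamma u=0$, then $\|u\|_{L^\infty}\lesssim\|\cD u\|_{L^\infty}$, and $\|u\|_{C^2}\lesssim\|\cD u\|_{C^\beta}$ for $0<\beta<1$ \citep[Chapters~6 and~9]{gt}.

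\paragraph{(F2) Steklov eigenfunctions.} Let $P_0$ be the Poisson operator of $-\operatorname{div}(\mathbf A\nabla\,\cdot\,)$. The map $g\mapsto\mathbf n\cdot\mathbf A\nabla P_0g$ is a nonnegative, self-adjoint, elliptic pseudodifferential operator of order one on $\Gamma$ \citep[Chapter~7]{taylor}. It has smooth eigenfunctions $g_i$, with eigenvalues $k_i$, which form an orthonormal basis for the uniform law on $\Gamma$. If $g=\sum c_ig_i$, then $|g|_s^2\asymp\sum(1+k_i)^{2s}c_i^2$ for every real $s$. Moreover $\#\{i:k_i\le k\}\sim Ck^{d-1}$ with $C>0$ \citep{hormander}.

\paragraph{(F3) Concentration.} Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a separable Hilbert space, with $\|\zeta_1\|^2\le R$. If they are centered, then $\|\frac1n\sum\zeta_i\|\le2\sqrt{Rx/n}$ with probability at least $1-2e^{-x}$ \citep{pinelis}. If $\mathsf C=\EE\,\zeta_1\otimes\zeta_1$ satisfies $0<\|\mathsf C\|\le1$, then with probability at least $1-\delta$,
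\[
\Big\|\frac1n\sum_i\zeta_i\otimes\zeta_i-\mathsf C\Big\|\le\frac{\beta R}n+\sqrt{\frac{3\beta R}n},\qquad\beta=\frac23\log\frac{4R}{\|\mathsf C\|\delta}.
\]
This is Tropp's inequality in the form of \citet[Theorem~A.1]{rudi}.

\end{document}
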